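# Measuring the Utility of Rankings from the Clicks of Rational Users

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that clicks can measure how much better one ranking serves its users than another, provided that users maximize a private benefit minus a known, rank-dependent effort per click. The benefits are arbitrary and never observed. Let effort equal rank, and let each of $N$ independent users click at most $m$ times. For any two rankings of the same $n$ links, a new blind experiment estimates the mean difference in utility with error $O(m(1+n/\sqrt N)\log^2 n)$. For $m\le n/2$, no experiment improves this worst-case error by more than a factor $O(\log^2 n)$. In contrast, A/B tests, balanced interleaving and team-draft interleaving have worst-case error $\Omega(n)$, whatever the sample size and the scoring rule. With additional error terms, the guarantee extends to users who pay for reading depth and to users who choose only approximately optimal sets of links.

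## 1 Introduction

A search engine is better if its users gain more from it for less effort. Neither the gain nor the trade-off appears in a click log. Joachims [10] pointed out that even the number of clicks is ambiguous, since it can signal success as well as frustration. His remedy was to treat the result page as a designed experiment and to interleave the two rankings under comparison. Later work has mostly asked whether interleaving agrees with relevance labels or with the click metric of an A/B test.

This paper asks whether an experiment can measure the users' own utility. Each user may value sets of links in any way, so links can be redundant or complementary, and no query needs to occur twice. The main assumption is that users respond optimally to the displayed list, and that rank affects them only through a known effort scale.

Under this assumption, a randomly tilted and perturbed interleaving yields two click statistics whose expectations always enclose the difference in utility. The enclosure has width $O(\log^2 n)$ per click, in units of the largest effort step between adjacent ranks (Theorem 3). When effort equals rank, the resulting estimate is optimal up to a factor $O(\log^2 n)$ (Theorem 6), while the standard designs can err by a constant fraction of the list length (Theorem 1). The results are theoretical, and the worst-case bounds are informative only for long lists.

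## 2 Previous Work

Balanced interleaving [10] recovers the sign of the difference in the expected number of relevant links. Its analysis assumes binary relevance and a constant click advantage for relevant links. Team-draft [21], probabilistic [8] and optimized interleaving [19] change the mixing or the credit, and Hofmann et al. [9] give formal criteria for such methods. Oosterhuis and de Rijke [17] show that these methods can misorder clickthrough rates, and they construct an estimator that is unbiased under a position-based click model. Bi et al. [3] and Simionato et al. [24] reweight balanced interleaving so that indifferent users produce a tie. Cheng et al. [4] find valid and optimal designs for assortments under independent demand and logit choice. All of these guarantees concern relevance labels or observable outcomes.

Cost-benefit models of search are established in economics [27] and in information retrieval [1, 12]. Ursu [26] models rank as a shifter of search costs and estimates the model from randomized rankings. Martin [13] measures the welfare effect of changing the result lists of a shopping platform, where products have prices. The present setting has no prices and no parametric model of benefits.

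Several ideas used below are borrowed. A change in utility is an integral of demand along a path of prices [25, 14], and revealed preference bounds it along a discrete path [22]. Such an integral can be estimated from one random point of the path [7, 2]. Swaps of adjacent links were used to elicit preferences in [20]. The Plackett-Luce distribution [11, 18] and the derivative of its likelihood are standard in learning to rank [16], where the reward is observed or modeled.

The obstacle is that ranks cannot be varied continuously or one at a time. A path between two rankings may need order $n^2$ adjacent swaps, and each swap can leave an uncertainty of order one. The contribution here is a random path on which these uncertainties add up to only $O(\log^2 n)$ per click.

## 3 What Existing Clickthrough Data Leaves Undetermined

Can the difference in utility be recovered from the experiments already in use? Fix a query with $n\ge4$ candidate links. A ranking $\pi$ gives link $d$ the rank $\pi(d)$, and $\pi_k$ denotes the link at rank $k$. The two rankings to be compared are $A$ and $B$, and both order all $n$ links.

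**Experiment Setup 1 (A/B Tests and Even Interleaving).** *The user is shown $A$, or $B$, or a combined ranking whose first two positions contain the top links of $A$ and $B$. The clicks are logged.*

This covers balanced and team-draft interleaving, and all variants that change only the credit.

Consider the simplest rational user. She has a benefit $v_d$ for each link, and she clicks on the link maximizing $v_d-\pi(d)$. Call this maximum $U(\pi)$, and let $\Delta$ be the population mean of $U(A)-U(B)$.

**Theorem 1.** *Let $A$ rank link $a$ first and link $b$ last, and let $B$ be $A$ with these two links exchanged. For each integer $1\le K\le n-3$ there are two populations of such users, with $\Delta=+(n-K-2)/2$ and $\Delta=-(n-K-2)/2$, that have the same click distribution on $A$, on $B$, and on every $\pi$ with $|\pi(a)-\pi(b)|\le K$.*

**Proof.** For $|z|<n-1$, a user of type $z$ has $v_a=2n+z$, $v_b=2n$, and benefit zero otherwise. She clicks on $a$ if $\pi(a)-\pi(b)<z$, and on $b$ if $\pi(a)-\pi(b)>z$. Hence $U(A)-U(B)=z$.

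The first population mixes the types $n-\frac32$ and $-K-\frac12$ equally. The second mixes their negatives. Everybody clicks on $a$ under $A$ and on $b$ under $B$. If $|\pi(a)-\pi(b)|\le K$, the positive type clicks on $a$ and the negative type on $b$, in both populations. ∎

With $K=1$, no amount of data from Experiment Setup 1 distinguishes $\Delta=(n-3)/2$ from its negative.

Probabilistic interleaving with the usual weights $\mathrm{rank}^{-3}$ can display every ranking. However, it places each of $a$ and $b$ with probability at least $0.4$ at every step until it is placed. So both are among the top $K$ except with probability at most $2\cdot0.6^K$. Taking $K=\lfloor n/2\rfloor$ shows that it needs exponentially many queries to achieve error $o(n)$.

## 4 Clickthrough Data for Measuring Utility

Theorem 1 shows what is missing. An even mixture reveals which link a user prefers, but not how far down she would follow it. The design below varies the balance of the mixture. It meets the following versions of the three criteria in [10].

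**Blind Test:** The user sees one ordinary list and none of the random variables behind it.

**Click ⇒ Utility:** The expected score approximates $U(A)-U(B)$ in size as well as in sign.

**Limited Usability Impact:** For one of the two rankings, selected by a fair coin, the expected rank of every link is at most about twice its original rank.

### 4.1 An Experiment Setup with Random Tilt and Noise

Write $L=\ln n$ and $\theta_0=1/(2L)$.

**Experiment Setup 2 (Tilted Interleaving).** *Draw $t$ uniformly from $(-2,2)$, and let $u=\max\{-1,\min\{1,t\}\}$. Set*

$$s_d=\min\{A(d),\,n^{u}B(d)\},\qquad 
\theta=\begin{cases}\theta_0,&|t|\le1,\\[2pt] \theta_0\,\dfrac{n^{2-|t|}-1}{n-1},&|t|>1.\end{cases}$$

*Draw independent standard exponential variables $\xi_d$. Display the links in increasing order of $s_d\,\xi_d^{\theta}$, and log the clicks.*

Sorting by $s_d$ gives $B$ for $t\le-1$, a balanced interleaving for $t=0$, and $A$ for $t\ge1$. The noise level $\theta$ tends to zero at both ends.

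Equivalently, put $w_d=s_d^{-1/\theta}$ and sort by the *keys* $y_d=\xi_d/w_d$. Given $t$, the displayed ranking has the Plackett-Luce distribution

$$\mu_t(\pi)=\prod_{k=1}^n\frac{w_{\pi_k}}{R_k},\qquad R_k=\sum_{j\ge k}w_{\pi_j},\qquad R_{n+1}=0.$$

In particular, $e$ precedes $d$ with probability $w_e/(w_d+w_e)$. Expectation given $t$ is written $\mathcal E_t$.

### 4.2 Computing the Score

Fix an effort scale $0=c(0)<c(1)<\dots<c(n)$. For $1\le k<n$ let $\delta_k=c(k+1)-c(k)$, and let $\delta=\max_k\delta_k$.

Let $g_d$ be the derivative of $\ln w_d$ with respect to $t$. It exists outside a finite set of values of $t$, which is ignored from now on. For $|t|<1$, it equals $-2L^2$ if $n^tB(d)<A(d)$ and zero otherwise. For $|t|>1$,

$$g_d=\frac{\theta'}{\theta^2}\ln s_d,\qquad \theta'=-\operatorname{sign}(t)\,L\Big(\theta+\frac{\theta_0}{n-1}\Big).\tag{1}$$

**Algorithm 1 (Score Clicks)**

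*Input:* $t$, the displayed ranking $\pi$, and the indicators $C_k$ of a click at rank $k$.

1. Set $\rho_0=0$ and $\rho_k=(1+\rho_{k-1})R_{k+1}/R_k$ for $k=1,\dots,n$.
2. Set $\gamma_k=g_{\pi_k}-g_{\pi_{k+1}}$ for $k=1,\dots,n-1$.

*Output:* the score $X$ and the margin $Y$,

$$X=2\sum_{k=1}^{n-1}\delta_k\rho_k\gamma_k\,(C_k-C_{k+1}),\qquad Y=2\sum_{k=1}^{n-1}\delta_k\rho_k|\gamma_k|\,(C_k-C_{k+1}).$$

The algorithm takes $O(n)$ arithmetic operations. The effort scale enters only here, so one log can be scored under many scales. The next theorem bounds the usability impact.

**Theorem 2.** *For $t\ge0$, every link satisfies $\mathcal E_t\,\pi(d)\le\frac12+2A(d)/(1-\theta_0)$. For $t\le0$ the same holds with $B$ in place of $A$.*

**Proof.** Let $t\ge0$. Then $\min\{A(e),B(e)\}\le s_e\le A(e)$ for all $e$, so the $j$-th smallest value of $s$ is at least $j/2$. Hence

$$\mathcal E_t\,\pi(d)=\frac12+\sum_e\frac1{1+(s_e/s_d)^{1/\theta}}\le\frac12+2s_d\int_0^\infty\min\{1,z^{-1/\theta}\}\,dz=\frac12+\frac{2s_d}{1-\theta}.$$

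For $t\le0$, multiply all $s_e$ by $n^{-u}$ and exchange the roles of $A$ and $B$. ∎

Balanced interleaving guarantees the factor two relative to both rankings at once. By Theorem 1, any design that always keeps this stronger guarantee has worst-case error $\Omega(n)$.

## 5 Theoretical Analysis

This section relates the score to the utility that the user would have obtained from $A$ and from $B$.

### 5.1 Connecting Utility and Clickthrough

Throughout, a user's clicks depend on the experiment only through the displayed ranking.

**Assumption 1.** *The user has a finite set of strategies. Strategy $\sigma$ has expected benefit $v(\sigma)$ and produces a random set of at most $m$ clicked links, $m\ge1$, which contains $d$ with probability $x_d(\sigma)$. Neither the benefit nor the distribution of this set depends on the ranking. Shown $\pi$, the user follows a strategy that attains*

$$U(\pi)=\max_\sigma\Big\{v(\sigma)-\sum_dx_d(\sigma)\,c(\pi(d))\Big\}.$$

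*Ties may be broken arbitrarily.*

Intuitively, rank is the price of a click. A strategy may be adaptive, for example opening a second page only if the first one disappoints. Benefits are measured in each user's own units of effort. A *set user* is one whose strategies are fixed sets of links.

Since every user has her own strategies and benefits, the assumption includes Weitzman's search model with finitely many outcomes and rank-dependent costs [27, 26]. It also reproduces the clicks of the two basic click models [5]. For the cascade model, a single-click user gives the same large benefit to each link in a random attractive set. For the position-based model with nonincreasing examination probabilities, take additive independent benefits and $m=n$. The assumption does require the user to respond to the whole displayed list. It also excludes effects of rank on her beliefs about a link, which are known to occur [6].

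**Theorem 3.** *In Experiment Setup 2, every user who satisfies Assumption 1 has*

$$\big|\,U(A)-U(B)-\mathcal E X\,\big|\;\le\;\mathcal EY\;\le\;26\,\delta m\ln^2n,$$

*and $\mathcal EX^2$ and $\mathcal EY^2$ are at most $(51\,\delta mn\ln^2n)^2$. Consequently, let $\bar X$ be the mean score of $N$ independent draws from any population of such users and their queries, and let $\Delta$ be the population mean of $U(A)-U(B)$. Then*

$$\mathcal E\,|\bar X-\Delta|\le\delta m\Big(26+\frac{51\,n}{\sqrt N}\Big)\ln^2n.$$

The proof has three steps. The first describes the change of $\mu_t$ as a flow along adjacent swaps. The second bounds the speed of this flow. The third adds up the uncertainty over all swaps.

Let $\pi^k$ be $\pi$ with ranks $k$ and $k+1$ exchanged. Note that $\gamma_k(\pi^k)=-\gamma_k(\pi)$. Solving the recursion in Algorithm 1 gives

$$\rho_k=R_{k+1}\sum_{j\le k}\frac1{R_j},\qquad 1+\rho_{k-1}=R_k\sum_{j\le k}\frac1{R_j}.\tag{2}$$

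Thus $0\le\rho_k\le k$ and $\rho_0=\rho_n=0$.

**Lemma 1.** *Along any differentiable path of positive weights:*

*(a) $\mu_t(\pi)\rho_k(\pi)=\mu_t(\pi^k)\rho_k(\pi^k)$.*

*(b) $\rho_k-\rho_{k-1}=1-w_{\pi_k}\sum_{j\le k}1/R_j\le1$.*

*(c) $\frac{d}{dt}\mu_t(\pi)=\mu_t(\pi)\sum_{k<n}\rho_k\gamma_k$.*

**Proof.** Among $R_1,\dots,R_n$, the swap changes only $R_{k+1}$, and this factor cancels in $\mu_t\rho_k$. This gives (a). Subtracting the two identities in (2) gives (b). Finally,

$$\frac{d}{dt}\ln\mu_t(\pi)=\sum_kg_{\pi_k}-\sum_j\frac1{R_j}\sum_{k\ge j}w_{\pi_k}g_{\pi_k}=\sum_kg_{\pi_k}(\rho_k-\rho_{k-1}),$$

and summation by parts gives (c). ∎

Let $G=12L^2$, and call rank $k$ *fast* if $|\gamma_k|>G$.

**Lemma 2.** *For $|t|<1$, always $|\gamma_k|\le2L^2$. For every $t$ and $j\in\{1,2\}$,*

$$\mathcal E_t\sum_{k\text{ fast}}\rho_k|\gamma_k|^j\le G^j.\tag{3}$$

*If at most $m$ of the $C_k$ are nonzero, then $\mathcal E_tX^2$ and $\mathcal E_tY^2$ are at most $(51\,\delta mnL^2)^2$.*

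**Proof.** The first claim follows from the formula for $g_d$, and it makes (3) trivial for $|t|<1$.

Let $|t|>1$, so that $s$ is proportional to a ranking. For links $d\ne e$, put $\lambda=|\ln(w_d/w_e)|$. Since $|\ln(s_d/s_e)|\ge1/n$, we have $\lambda\ge1/(n\theta)$. By (1),

$$|g_d-g_e|=\lambda\frac{|\theta'|}{\theta}=\lambda\Big(L+\frac1{2(n-1)\theta}\Big)\le\lambda(L+\lambda).$$

So the pair of links at a fast rank has $\lambda>3L$. By Lemma 1(a), the left side of (3) is twice the contribution of the pairs in which the link of smaller weight comes first. For a given pair, this order has probability at most $\exp(-\lambda)$. There are at most $n^2/2$ pairs, and $\rho_k\le n$. The left side is therefore at most

$$n^3\sup_{\lambda\ge3L}\big(\lambda(L+\lambda)\big)^j\exp(-\lambda)=G^j.$$

The supremum is attained at $3L$, because the logarithmic derivative is at most $7/(6L)-1<0$ for $n\ge4$.

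At most $2m$ terms of $X$ are nonzero. By Cauchy-Schwarz and (3),

$$\mathcal E_tX^2\le8\delta^2m\,(2mn^2G^2+nG^2)\le18(\delta mnG)^2\le(51\,\delta mnL^2)^2.$$

The same computation applies to $Y$. ∎

The next lemma has a slack term $Z_k$, which is zero here and will be needed in Section 6.1. Write $p_k(\pi)=\mathcal E(C_k\mid\pi)$ and $D_k=p_k-p_{k+1}$.

**Lemma 3.** *Suppose that a function $U$, functions $Z_k\ge0$, and a number $\kappa\ge1$ satisfy, for all $\pi$, $k$ and $t$,*

$$U(\pi)-U(\pi^k)\le\delta_k\big(D_k(\pi)+Z_k(\pi)\big),\tag{4}$$

$$D_k+2Z_k\le1,\qquad \mathcal E_t\sum_{k<n}\rho_k(D_k+2Z_k)\le\kappa.\tag{5}$$

*Put $\Gamma_k(\pi)=(D_k+2Z_k)(\pi)+(D_k+2Z_k)(\pi^k)$ and $W_t=\frac14\mathcal E_t\sum_k\delta_k\rho_k|\gamma_k|\Gamma_k$. Then*

$$|U(A)-U(B)-\mathcal EX|\le\int_{-2}^2W_t\,dt\le26\,\delta\kappa L^2.$$

**Proof.** Applying (4) to both $\pi$ and $\pi^k$ gives

$$\Big|U(\pi)-U(\pi^k)-\frac{\delta_k}2\big(D_k(\pi)-D_k(\pi^k)\big)\Big|\le\frac{\delta_k}2\,\Gamma_k(\pi).\tag{6}$$

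In particular $\Gamma_k\ge0$. Under $\pi\mapsto\pi^k$, the weight $\mu_t\rho_k$ is invariant and $\gamma_k$ changes sign. Lemma 1(c) and the definition of $X$ therefore give

$$\frac d{dt}\mathcal E_tU=\frac12\,\mathcal E_t\sum_k\rho_k\gamma_k\big(U(\pi)-U(\pi^k)\big),\tag{7}$$

$$\frac14\,\mathcal E_tX=\frac12\,\mathcal E_t\sum_k\rho_k\gamma_k\,\frac{\delta_k}2\big(D_k(\pi)-D_k(\pi^k)\big).\tag{8}$$

By (6), these two quantities differ by at most $W_t$.

By (5) and Lemma 1(a), $\mathcal E_t\sum_k\rho_k\Gamma_k\le2\kappa$ and $\Gamma_k\le2$. Since $\Gamma_k\ge0$, the factors $\delta_k$ and $|\gamma_k|$ in $W_t$ may be replaced by upper bounds. For $|t|<1$ this gives $W_t\le\delta\kappa L^2$. For $|t|>1$, treating the fast ranks by (3), it gives

$$W_t\le\frac\delta4(2\kappa G+2G)\le12\,\delta\kappa L^2.$$

Each of the two ranges has length two, so $\int W_t\,dt\le26\,\delta\kappa L^2$.

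The function $\mathcal E_tU$ is continuous and piecewise continuously differentiable. It tends to $U(B)$ as $t\to-2$ and to $U(A)$ as $t\to2$. Also $\mathcal E_tX$ is bounded by Lemma 2, and $\mathcal EX=\int\frac14\mathcal E_tX\,dt$. Integrating the difference of (7) and (8) completes the proof. ∎

**Proof of Theorem 3.** On $\pi^k$, the user could keep the strategy she uses on $\pi$. Her benefit would stay the same, and her expected effort would change by $\delta_kD_k(\pi)$. Hence (4) holds with $Z_k=0$. Clearly $D_k\le1$. By summation by parts and Lemma 1(b),

$$\sum_{k<n}\rho_kD_k=\sum_kp_k(\rho_k-\rho_{k-1})\le\sum_kp_k\le m.\tag{9}$$

So Lemma 3 applies with $\kappa=m$. By Lemma 1(a), $W_t=\frac14\mathcal E_tY$, and thus $\int W_t\,dt=\mathcal EY$. The second moments are bounded in Lemma 2. Averaging over the population, and adding the standard deviation of $\bar X$ to its bias, gives the last claim. ∎

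Inequality (9) is the reason the method works. The uncertainties of the individual swaps are all nonnegative, but under the weights $\rho_k$ they telescope to at most the number of clicks.

When the rankers are themselves randomized, the dependence on $n$ can disappear.

**Corollary 1.** *Consider two Plackett-Luce rankers whose log-weights differ by a vector $g$. Interpolate the log-weights linearly, draw $t$ uniformly from $[0,1]$, and compute $X$ by Algorithm 1. Under Assumption 1, $X/4$ estimates the difference in expected utility with bias at most $\frac12\delta m(\max_dg_d-\min_dg_d)$.*

**Proof.** Equations (6)–(9) hold along any differentiable path of weights. They give $W_t\le\frac14\delta(\max g-\min g)\cdot2m$. Integrate over $[0,1]$. ∎

### 5.2 Hypothesis Tests

Under Assumption 1, Theorem 3 gives

$$\mathcal E(X-Y)\le\Delta\le\mathcal E(X+Y)$$

for every $n\ge4$. A one-sided t-test showing that $X-Y$ has positive mean is therefore an asymptotically valid test of the hypothesis $\Delta\le0$. It uses the margin measured on the actual users, so it does not depend on the worst-case constants. For a finite sample, Chebyshev's inequality shows that

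$$|\bar X-\Delta|\le\delta m\,(26+230\,n/\sqrt N)\ln^2n$$

with probability at least 95%.

## 6 Robustness and Optimality

This section keeps the experiment fixed and varies the user. It then compares the method with all other experiments.

### 6.1 What if Users Pay for Reading?

In [10], users scan from the top, and the last click marks how far they read. For such users, effort depends on depth alone.

**Assumption 2.** *The user has a benefit $v(S)$ for every set $S$ of at most $m$ links. Let $V(T)$ be the largest benefit of such a subset of $T$, and let $T_l$ be the top $l$ displayed links. The user reads to the smallest depth $l\in\{0,\dots,n\}$ that attains $U(\pi)=\max_l\{V(T_l)-c(l)\}$, and clicks on a best subset of $T_l$.*

Intuitively, she stops at the best place on the displayed list. If $l\ge1$, then $V(T_l)>V(T_{l-1})$. So every best subset of $T_l$ contains $\pi_l$, and $l$ is the rank of the last click.

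**Theorem 4.** *Run Experiment Setup 2, and let $C_k$ indicate the last click only. Under Assumption 2,*

$$|U(A)-U(B)-\mathcal EX|\le26\,\delta\,\big(1+4m(m+1+2\log_2n)\big)\ln^2n,$$

*and $\mathcal EX^2\le(51\,\delta n\ln^2n)^2$.*

**Proof.** The second moment is bounded in Lemma 2. Fix a best subset $\beta(T)$ of every set $T$, and let $S(\pi)=\beta(T_l)$. Put $Z_k=1$ if $l=k+1$ and $\pi_k\in S(\pi)$, and $Z_k=0$ otherwise.

Suppose the user collects $S(\pi)$ on $\pi^k$. Her effort rises by $\delta_k$ if $l=k$. It falls by $\delta_k$ if $l=k+1$ and $Z_k=0$. Otherwise it is unchanged. This proves (4). Since $Z_k=1$ implies $D_k=-1$, also $D_k+2Z_k\le1$. As in (9), $\sum_k\rho_kD_k\le1$. By Lemma 3, it remains to show that

$$\mathcal E_t\sum_k\rho_kZ_k\le2m(m+1+2\log_2n).\tag{10}$$

*Step 1: passing to keys.* Let $\varphi(z)=z\exp(-z)$. For $d=\pi_k$ and $e=\pi_{k+1}$,

$$\mu_t(\pi)\rho_k=\mathcal E_t\big[\varphi(w_dy_e)\,\mathbf 1\{\text{the keys other than }y_d\text{ are ordered as in }\pi\}\big].$$

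To see this, integrate over the successive gaps $z_1,\dots,z_{n-1}\ge0$ between those keys, starting from zero. The integrand is

$$\Big(\prod_fw_f\Big)(z_1+\dots+z_k)\exp\Big(-\sum_{j\le k}R_jz_j-\sum_{j>k}R_{j+1}z_j\Big),$$

and its integral is $\mu_t(\pi)\rho_k$ by (2).

Given the keys other than $y_d$, call $e$ *critical for $d$* if inserting $d$ directly before $e$ makes the user stop at $e$ with $d\in S$. The left side of (10) then equals

$$\sum_d\mathcal E_t\sum_{e\text{ critical for }d}\varphi(w_dy_e).\tag{11}$$

*Step 2: if $e$ is critical for $d$ and $y_d<y_e$, then $d\in S(\pi)$.* Let $\pi^0$ have $d$ directly before $e$, and let $l$ be its stopping depth. The displayed ranking $\pi$ arises from $\pi^0$ by moving $d$ weakly up. Prefixes of length at least $l$ contain the same links in both, so $\pi$ has stopping depth $l'\le l$, and $U(\pi)\ge U(\pi^0)$.

If $l'=l$, then $S(\pi)=S(\pi^0)$ contains $d$. If $l'<l$ and $d\notin S(\pi)$, then $S(\pi)$ lies within the top $l'$ of $\pi^0$. Depth $l'$ would then be optimal for $\pi^0$, contradicting the minimality of $l$.

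*Step 3: reduction to records.* Call $e\ne d$ a *$d$-record* if

$$e\in\beta\big(\{d\}\cup\{f\ne d:y_f\le y_e\}\big).$$

Every link that is critical for $d$ is a $d$-record. Let $M_d$ be the largest number of $d$-records with keys in any interval $[y,2y]$. It does not depend on $y_d$. Let $y^*$ be the largest critical key, or zero if there is none. Since $\varphi(z)\le2\int_{z/2}^z\exp(-z')\,dz'$,

$$\sum_{e\text{ critical for }d}\varphi(w_dy_e)\le2M_d\big(1-\exp(-w_dy^*)\big).$$

The last factor is the conditional probability that $y_d<y^*$. By Step 2, it is at most the conditional probability that $d\in S(\pi)$. As $|S(\pi)|\le m$, expression (11) is at most $2m\,\mathcal E_t\max_dM_d$.

*Step 4: counting records.* This step is a backwards analysis in the sense of [23]. Let $M_{d,e}$ count the $d$-records with keys in $[y_e/2,y_e)$. Then $M_d\le1+\max_{e\ne d}M_{d,e}$.

Condition on $y_e$. For $0\le\tau\le\ln2$, let $T$ be the set of links other than $d$ with keys below $y_e\exp(-\tau)$. As $\tau$ grows, each $f\in T$ leaves independently at rate $z/(\exp(z)-1)\le1$, where $z=w_fy_e\exp(-\tau)$. A leaving link is a record exactly when it belongs to $\beta(T\cup\{d\})$ just before it leaves. So records occur at conditional rate at most $m$.

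If $M(\tau)$ counts them, then $\frac d{d\tau}\mathcal E2^{M(\tau)}\le m\,\mathcal E2^{M(\tau)}$. Hence $\mathcal E_t2^{M_{d,e}}\le2^m$. By Jensen's inequality,

$$\mathcal E_t\max_{d,e}M_{d,e}\le\log_2(n^22^m)=m+2\log_2n,$$

which proves (10). ∎

### 6.2 What if Users Make Mistakes?

Let $c(k)=k$. Suppose a set user clicks on some possibly random set $\hat S$ among her strategies, not necessarily a best one. Her *regret* is

$$U(\pi)-\Big(v(\hat S)-\sum_{d\in\hat S}\pi(d)\Big).$$

A population is *$\epsilon$-rational* if its mean regret is at most $\epsilon$ on every ranking. The mistakes may otherwise be adversarial. The target $\Delta$ is still defined through $U$. It differs from the difference in realized utility by at most $\epsilon$.

**Theorem 5.** *Let $c(k)=k$, and score all clicks. For every $\epsilon$-rational population of set users with at most $m$ clicks, Experiment Setup 2 gives*

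$$\mathcal E\,|\bar X-\Delta|=O\Big(m\big(m+\sqrt{\epsilon n}+n/\sqrt N\big)\log^2n\Big).$$

**Proof.** As in the isolation lemma [15], the idea is that randomization limits near-ties. Fix a user and $t$, and let $\epsilon_t$ be her expected regret under $\mu_t$. Let $S(\pi)$ be an optimal set, and let $X^*$ be the score it would receive. Let $I_k$ indicate that $\pi_k$ lies in exactly one of $\hat S$ and $S(\pi)$. Then

$$|X-X^*|\le2\sum_k\rho_k|\gamma_k|(I_k+I_{k+1}).$$

By (3) and Lemma 1(b),

$$\mathcal E_t|X-X^*|\le4G\,(1+\mathcal E_tJ),\qquad J=\sum_kI_k(1+\rho_{k-1}).\tag{12}$$

Fix an integer $r\ge m$. Since $J\le2mn$, sessions with regret at least $r$ contribute at most $2mn\epsilon_t/r$ to $\mathcal E_tJ$.

For the remaining sessions, fix a link $d$ and the order of all other links. Let $\pi^{(k)}$ insert $d$ at rank $k$, and put $\nu_k=\mu_t(\pi^{(k)})$. Let $q_k$ be the probability, given $\pi^{(k)}$, that $I_k=1$ and the regret is below $r$. If all strategies contain $d$, or none does, then $q_k=0$.

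Otherwise, let $h(k)$ be the best utility on $\pi^{(k)}$ among sets containing $d$, minus the best among sets without $d$. Inserting $d$ adds zero or one to the rank of every other link. So there is a constant $h_0$ with $|h(k)-(h_0-k)|\le m$ for all $k$.

When $I_k=1$, the regret is at least $|h(k)|$. Hence $q_k>0$ implies $|h_0-k|<2r$, which leaves at most $4r$ values of $k$. For such a $k$ and any $j\le k-3r$, we have $h(j)>0$, and therefore $d\in S(\pi^{(j)})$.

With the $R_i$ evaluated on $\pi^{(k)}$, every $j\le k$ satisfies

$$\frac{\nu_j}{\nu_k}=\prod_{i=j+1}^k\frac{R_i}{R_{i-1}-w_d}\ge\frac{R_k}{R_j}.$$

Also $R_k/R_j\le1$. By (2), it follows that $\nu_k(1+\rho_{k-1})\le3r\nu_k+\sum_{j\le k-3r}\nu_j$. Consequently

$$\sum_kq_k\nu_k\big(1+\rho_{k-1}(\pi^{(k)})\big)\le3r\sum_kq_k\nu_k+4r\sum_j\nu_j\,\mathbf 1\{d\in S(\pi^{(j)})\}.$$

Summing over $d$ and over the orders of the other links gives at most $3r\cdot2m+4r\cdot m$. Thus

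$$\mathcal E_tJ\le10rm+2mn\epsilon_t/r.$$

Average over users and $t$, and take $r=m+\lceil\sqrt{\epsilon n}\,\rceil$. By (12), $\mathcal E|X-X^*|=O(m(m+\sqrt{\epsilon n})L^2)$. Theorem 3 bounds the bias of $X^*$, and Lemma 2 bounds the variance of $X$. ∎

### 6.3 Does the Score Agree with Standard Click Models?

Score all clicks, and suppose that some function $Q$ satisfies

$$Q(\pi)-Q(\pi^k)=\frac{\delta_k}2\big(D_k(\pi)-D_k(\pi^k)\big)\quad\text{for all }\pi,k.$$

Then (7) and (8), applied to $Q$, give $\mathcal EX=Q(A)-Q(B)$ exactly, for every $n\ge4$ and without any rationality assumption. This happens in two standard cases.

First, let link $d$ at rank $k$ be clicked with an arbitrary probability $q(d,k)$, which allows both position bias and trust bias. The condition holds for the cumulative gain

$$Q(\pi)=\sum_d\sum_{j=\pi(d)}^{n-1}\delta_j\,\frac{q(d,j)+q(d,j+1)}2.$$

In particular, users who ignore content have expected score zero.

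Second, consider the cascade model with attraction probabilities $\alpha_d$. The condition holds for the negative expected effort $Q=-\sum_kc(k)p_k$. Both sides equal $\delta_k(\alpha_{\pi_k}-\alpha_{\pi_{k+1}})\prod_{j<k}(1-\alpha_{\pi_j})$.

### 6.4 Can Any Experiment Do Better?

Consider any procedure that shows one ranking to each of $N$ independent users and then estimates $\Delta$. It may adapt to earlier clicks and may ignore usability.

**Theorem 6.** *Let $c(k)=k$, $1\le m\le n/2$ and $0\le\epsilon\le mn$. There are rankings $A$ and $B$ such that every procedure has expected absolute error at least*

$$\max\Big\{\frac m2,\ \frac{\sqrt{\epsilon mn}}4,\ \frac{mn}{16\sqrt N}\Big\}$$

*on some $\epsilon$-rational population of set users with $m$ clicks.*

**Proof.** Let $n'=n-m\ge n/2$. For $i=1,\dots,m$, ranking $A$ has link $a_i$ at rank $i$ and link $b_i$ at rank $n'+i$. Ranking $B$ exchanges every such pair. A user of type $z\in[-n',n']$ takes exactly one link from each pair and gains $z$ for each $a_i$ taken. She prefers $a_i$ when $\pi(a_i)-\pi(b_i)<z$, and $U(A)-U(B)=mz$.

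*First term.* The types $\frac12$ and $-\frac12$ click identically on every ranking, and they have $\Delta=\pm m/2$.

*Second term.* Let $h=\frac14\sqrt{\epsilon n/m}\le n'/2$. Let users click like type $z$, with $z$ uniform on $[-n'/2,n'/2]$. Their true type is $z+h$ in one population and $z-h$ in the other. On any ranking, each pair is decided wrongly with probability at most $h/n'$, at a loss of at most $h$. The mean regret is thus at most $mh^2/n'\le\epsilon$. The two populations click identically, and they have $\Delta=\pm mh$.

*Third term.* Let $\eta=1/(8\sqrt N)$. One population has type $n'$ with probability $\frac12+\eta$ and type $-n'$ otherwise. The other reverses these probabilities, so $\Delta=\pm2\eta mn'$. Even if all $N$ types are revealed, the Kullback-Leibler divergence between the two samples is at most $4N\eta^2/(\frac14-\eta^2)<\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. So on one of the populations the expected error is at least $2\eta mn'\cdot\frac12\ge mn/(16\sqrt N)$. ∎

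Thus, when effort equals rank, Theorem 3 is optimal up to a factor $O(\log^2n)$ for all $N$ and all $m\le n/2$. For set users with a bounded number of clicks and $\epsilon\le n$, Theorems 5 and 6 determine the best possible worst-case error, up to the same factor, as

$$1+\sqrt{\epsilon n}+n/\sqrt N.$$

The three terms come from the discreteness of ranks, from the users' mistakes, and from sampling.

## 7 Conclusions and Future Work

For users who trade arbitrary benefits against a known effort scale, one displayed ranking per query suffices to measure the mean difference in utility between two retrieval functions, up to $O(\log^2 n)$ effort steps per click. A/B tests and even interleaving do not contain this information. When effort equals rank, the worst-case sampling error is within a factor $O(\log^2n)$ of what would remain if every user stated her utility explicitly.

Several questions are open. The factor $\log^2n$ between the upper and lower bounds has not been closed. The constants are not optimized, and $26\ln^2n$ falls below $n$ only near $n=1400$. For shorter lists one must rely on the measured margin of Section 5.2, whose size on real traffic is unknown.

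The analysis also treats effort for clicking and effort for reading separately. Users who cannot anticipate the rest of the list, or who draw inferences from rank, receive a utility guarantee only as far as they fit the regret model of Section 6.2. Finally, equations (7) and (8) estimate the derivative of utility along any change of Plackett-Luce weights. This suggests training retrieval functions directly on the utility of their users.
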